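# Quantizer Saturation in Distributed Optimization over Switching Networks: Worst-Case Divergence and a Five-Level Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yi and Hong solved distributed convex optimization over switching networks with five-level quantizers. Their design uses a known bound on the initial states to keep every quantizer unsaturated. This paper asks whether the algorithm recovers when that bound fails. We show that the level update rule, whose purpose is to prevent saturation, then lets link outages pump energy into the network. Let the level number be any nonconstant function of the time since a link was last used. Take any connected undirected graph, any gain, any objectives with bounded subgradients, and any nonincreasing, nonsummable scale $s(k)$. If the initial disagreement is large relative to $s(0)$ and to the initial average, suitably timed network-wide outages make the disagreement unbounded, and at least of order $k^2s(k)$ infinitely often. A constant level number also fails, on a three-agent path with zero objectives, if in addition $(k+1)s(k)$ is nondecreasing. Finally, we add a gate of the kind introduced by Olshevsky. With outages of bounded length and suitable step-sizes, five levels then give convergence from every initial state, at a constant gain that depends only on the maximal degree.

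**Index Terms**—Distributed optimization, parametric resonance, quantizer saturation, switching topology.

## I. Introduction

Agents that minimize a sum of private functions over a digital network must quantize their messages. In a standard scheme, each agent sends the quantized difference between its state and the receiver's estimate of it, on a scale that shrinks with time. Li, Fu, Xie, and Zhang [2] obtained exact average consensus in this way with three levels. Li and Xie [3] handled switching graphs by raising the level number of a link after an outage. Yi and Hong [1] combined these ideas with the subgradient method of [4] and solved convex problems over switching graphs with five levels.

These analyses prove by induction that no quantizer saturates, and the induction starts from a known bound on the initial states. The later results in [5] and [6] also exclude saturation, using a known compact domain. Clipping is described in [7] as difficult to analyze, and a remark in [6] warns that it leads to divergence. Other algorithms accommodate large data by zooming out [8], [9], or by using a different averaging method [10]. The closest positive result is that of Olshevsky [11]. His ternary protocol computes averages from arbitrary initial states by ignoring inaccurate links and letting the consensus gain vanish.

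For the algorithm of [1] itself, there is a reason to expect recovery. Its quantizer scale is also its step-size and is therefore not summable, so a saturated encoder can still travel any distance. Two questions arise: 1) Does this algorithm recover from saturation under switching, for some level update rule? and 2) If not, can recovery be obtained at the same data rate? We know of no earlier treatment of the first question. The contributions are as follows.

- Every level rule that is a nonconstant function of the time since a link was last used admits divergence. This includes the five-level rule of [1]. The result holds on every connected graph, for every gain, every nonincreasing nonsummable scale, and all objectives with bounded subgradients. For scales of order $k^{-\beta}$ with $0\le\beta<1$, the growth has the largest possible order.
- A constant level number admits divergence on a three-agent path, by a different mechanism. This covers the scales $s_0(k+k_0)^{-\beta}$ with $0\le\beta\le1$ and $k_0\ge1$. For these scales, no level rule of the above type, constant or not, makes the algorithm globally convergent on all networks.
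- A gated five-level algorithm converges from every initial state when outages have bounded length. Unlike [1], it can be run with no bound on the initial states and no spectral information. Unlike [11], it has a constant consensus gain and solves optimization problems.

Section II formulates the problems, and Section III describes the two algorithms. Section IV contains the results, and Section V concludes. One proof is deferred to the Appendix.

*Notations:* $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are the usual vector norms, $u\cdot v$ is the inner product, and $r^+=\max\{r,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ within proofs, do not depend on the time, the initial state, or the sequence $s$.

## II. Problem Formulation

A group of $n\ge2$ agents is to solve

$$\min_{x\in\mathbb R^m} f(x),\qquad f=\sum_{i=1}^n f_i. \tag{1}$$

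Agent $i$ has a state $x_i(k)$ and selects a subgradient $g_i(k)\in\partial f_i(x_i(k))$ by a deterministic rule.

*Assumption 1:* Each $f_i:\mathbb R^m\to\mathbb R$ is convex, its subgradients satisfy $\|g\|_\infty\le C_g$ for some $C_g>0$, and the solution set $X^*$ of (1) is nonempty.

*Assumption 2:* The scale $s(k)$, $k\ge0$, is positive and nonincreasing, and $\sum_k s(k)=\infty$.

Let $x(k)\in\mathbb R^{mn}$ be the stacked state and $y(k)=\frac1n\sum_i x_i(k)$. With $\Pi=(I_n-\frac1n\mathbf 1\mathbf 1^T)\otimes I_m$, the disagreement is $\delta(k)=\Pi x(k)$.

*Problem 1:* Decide whether the algorithm of [1] can be tuned to converge from every initial state under every admissible switching sequence.

*Problem 2:* Obtain such convergence with five-level messages.

### A. Communication Network

The base graph is undirected and connected, with Laplacian $L$ and maximal degree $d^*$. At each time $k\ge1$ some of its links are *active*, and $N_i(k)$ is the set of active neighbors of agent $i$. All links count as active at time $0$.

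The *gap* of an active link is the time elapsed since its previous activation. Given an integer $T_r\ge2$, a switching sequence is *admissible* if every link is active at least once in any $T_r$ consecutive steps. Such sequences satisfy the network assumptions of [1, Theorem 4.4].

### B. Quantization Rule and Encoder-Decoder Scheme

The quantizer $q_K$ rounds to the nearest point of $\{-K,\dots,K\}$, with ties broken toward zero. It is odd and nondecreasing, and it acts on vectors componentwise.

Both ends of a link store the estimate $\xi_{ij}$ of $x_i$, with $\xi_{ij}(0)=0$. If the link is active at time $k$, then

$$\xi_{ij}(k)=\xi_{ij}(k-1)+s(k-1)\,q_{K_{ij}(k)}\!\left(\frac{x_i(k)-\xi_{ij}(k-1)}{s(k-1)}\right). \tag{2}$$

Otherwise $\xi_{ij}$ is unchanged.

Let $z$ be a component of the quantizer output divided by $K_{ij}(k)$, and let $e$ be the same component of $x_i(k)-\xi_{ij}(k)$. An error above $s(k-1)/2$ occurs only in saturation. Hence

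$$|z|\le1,\qquad z=\operatorname{sign}e\ \text{ if }|e|>\tfrac12s(k-1),\qquad ze\ge|e|-s(k-1). \tag{3}$$

## III. Quantized Optimization Algorithms

### A. Subgradient Algorithm with a Level Update Rule

With a gain $h>0$, the algorithm of [1] is

$$x_i(k+1)=x_i(k)+h\sum_{j\in N_i(k)}\big(\xi_{ji}(k)-\xi_{ij}(k)\big)-hs(k)g_i(k). \tag{4}$$

A *level rule* is a function $K$ from $\{1,\dots,T_r\}$ to the positive integers. An active link with gap $\tau$ uses $K_{ij}(k)=K(\tau)$. The five-level rule [1, (26)] has $K(1)=1$ and $K(\tau)=2$ for $\tau\ge2$.

Each encoder moves by at most $Cs(k-1)$ at time $k$. Every trajectory of (4) therefore satisfies

$$\|x(k)\|\le\|x(0)\|+Ck\sum_{l<k}s(l). \tag{5}$$

### B. Gated Algorithm

Use $q_2$ on every link at all times. For $k\ge1$ and a component $p$, put $\Gamma^p_{ij}(k)=1$ if all three of the following hold:

- the link is active;
- both of its quantizer outputs in component $p$ lie in $\{-1,0,1\}$;
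- $|\xi^p_{ij}(k)-\xi^p_{ji}(k)|\ge2s(k-1)$.

In all other cases put $\Gamma^p_{ij}(k)=0$. Both ends can evaluate this gate, which is adapted from [11], without further messages. With step-sizes $\alpha(k)\ge0$, the update is

$$x_i^p(k+1)=x_i^p(k)+h\sum_j\Gamma_{ij}^p(k)\big(\xi_{ji}^p(k)-\xi_{ij}^p(k)\big)-\alpha(k)g_i^p(k). \tag{6}$$

## IV. Main Results

We first answer Problem 1 for nonconstant and constant level rules, and then solve Problem 2.

### A. Nonconstant Level Rules

A saturated network behaves like an oscillator, and the level number is one of its parameters. We vary this parameter in phase with the oscillation. The idea is that of parametric resonance [12, §27] and of swing-up by energy control [13]. The main difficulty is to show that, on an arbitrary graph, no large motion escapes the pumping.

Fix $\tau\le T_r$ with $\kappa=K(\tau)-K(1)\ne0$, and fix an integer $P\ge1$. Constants in this subsection may depend on the graph, $m$, $h$, $C_g$, $T_r$, the rule, and $P$.

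All links will be active together, at times $k_0=0$, $k_1=1$, $k_2,\dots$. The encoders of each agent then coincide, and we stack them as $\xi^t\in\mathbb R^{mn}$ at time $k_t$. For $t\ge1$, put

$$\sigma_t=s(k_t-1),\quad K_t=K(k_t-k_{t-1}),\quad e^t=x(k_t)-\xi^t,\quad M=hL\otimes I_m.$$

Let $z^t$ be the stacked quantizer output divided by $K_t$. By (2)–(4),

$$\xi^t=\xi^{t-1}+\sigma_tK_tz^t,\qquad e^{t+1}=e^t-M\xi^t+O(\sigma_t),\qquad z^t\cdot e^t\ge\|e^t\|_1-C\sigma_t. \tag{7}$$

Define $p_t=z^t\cdot M\xi^t$. For $t\ge2$, choose

$$k_t-k_{t-1}=\begin{cases}\tau&\text{if }P\text{ divides }t\text{ and }\kappa p_{t-1}>0,\\ 1&\text{otherwise.}\end{cases} \tag{8}$$

This switching sequence is admissible. With $\bar K=K(1)+\kappa/(2P)\ge1$, define

$$U_t=\tfrac12\xi^t\cdot M\xi^t,\qquad H_t=\bar K\|e^t\|_1+\frac{U_t}{\sigma_t},$$

$$\eta_t=\sqrt{\sigma_t/H_t},\qquad \mu_t=\|e^t-\Pi e^t\|/H_t.$$

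By connectivity, $\sqrt{U_t}$, $\|M\xi^t\|$, and $\|\Pi\xi^t\|$ agree up to constant factors.

*Lemma 4.1:* If $t\ge1$ and $1\le t'-t\le1/\eta_t$, then

$$(1+C\eta_t)H_{t'}\ge(1-C\eta_t)H_t+c\sum_{j=t}^{t'-1}|p_j|. \tag{9}$$

*Proof:* The last inequality of (7) gives $(z^{t+1}-z^t)\cdot(e^{t+1}-e^t)\ge-C\sigma_t$. Therefore

$$p_{t+1}-p_t=(z^{t+1}-z^t)\cdot M\xi^t+O(\sigma_t)\le C\sigma_t. \tag{10}$$

Also by (7),

$$\|e^{t+1}\|_1\ge z^t\cdot e^{t+1}\ge\|e^t\|_1-p_t-C\sigma_t,\qquad U_t-U_{t-1}=\sigma_tK_tp_t+O(\sigma_t^2).$$

Put $W_t=\bar K\|e^{t+1}\|_1+U_t/\sigma_t$. Since $\sigma_t$ is nonincreasing, for $t\ge2$ we get

$$W_t-W_{t-1}\ge(K_t-\bar K)p_t-C\sigma_t.$$

Let $\theta_t$ be the fractional part of $t/P$. Then (8) gives the identity

$$(K_t-\bar K)p_{t-1}=\frac{|\kappa p_{t-1}|}{2P}+(\theta_{t-1}-\theta_t)(\kappa p_{t-1})^+.$$

Using $|K_t-\bar K|\le|\kappa|$, we obtain

$$W_t-W_{t-1}\ge\frac{|\kappa p_{t-1}|}{2P}+\theta_{t-1}(\kappa p_{t-1})^+-\theta_t(\kappa p_t)^+-2|\kappa|\,|p_t-p_{t-1}|-C\sigma_t.$$

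By (10), $|p_t-p_{t-1}|\le p_{t-1}-p_t+C\sigma_{t-1}$. Hence $\tilde H_t=W_t+\theta_t(\kappa p_t)^+-2|\kappa|p_t$ satisfies

$$\tilde H_{t+1}\ge\tilde H_t+c|p_t|-C\sigma_t,\qquad |\tilde H_t-H_t|\le C\big(\sqrt{\sigma_tH_t}+\sigma_t\big).$$

Sum the first inequality from $t$ to $t'-1$. Then (9) follows from $\sigma_t(t'-t)\le\eta_tH_t$ and $\sqrt{\sigma_{t'}H_{t'}}\le\eta_t(H_t+H_{t'})$. ∎

It remains to bound $\sum|p_j|$ from below. Call one of the $mn$ coordinates *locked* on an interval of indices if its entry of $z^t$ is constantly $1$ or constantly $-1$ there. An *opposed pair* consists of two locked coordinates that have opposite signs and belong to the same component of $\mathbb R^m$.

*Lemma 4.2:* There are constants $0<\epsilon_0<\epsilon_1\le\frac12$ with the following property. Suppose $\eta_t,\mu_t\le\epsilon_0$, and let $\ell=\lceil\epsilon_1/\eta_t\rceil$. Then $\{t,\dots,t+\ell-1\}$ contains an interval of at least $c\ell$ indices that has an opposed pair, and $\|\delta(k_j)\|\ge cH_t$ for every $j$ in that interval.

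*Proof:* Require $\epsilon_0\le\epsilon_1/2$, and put $\varphi(j)=\Pi e^t-jM\xi^t$. By (7), for $0\le j<\ell$,

$$e^{t+j}=\varphi(j)+O\big((\epsilon_1^2+\mu_t)H_t\big). \tag{11}$$

One of the two terms of $H_t$ is at least $H_t/2$. For small $\mu_t$, this gives either $\|\Pi e^t\|\ge cH_t$ or $(\ell-1)\|M\xi^t\|\ge c\epsilon_1H_t$. Thus $Y=\max_{0\le j<\ell}\|\varphi(j)\|_\infty\ge c\epsilon_1H_t$. The constants so far do not depend on $\epsilon_1$.

Each component of $\varphi(j)$ sums to zero over the agents. At an index attaining $Y$, some component therefore has one entry at least $Y/n$ and another at most $-Y/n$. All slopes of $\varphi$ are at most $2Y/(\ell-1)$ in modulus. So these two entries keep their signs, with modulus at least $Y/(2n)$, on an interval of at least $c\ell$ indices.

Choose $\epsilon_1$ and then $\epsilon_0$ so small that the error in (11) is below $Y/(4n)$ and $\sigma_t<Y/(4n)$. By (3), the two coordinates form an opposed pair. Finally, $\delta(k_j)=\Pi e^j+\Pi\xi^j$, and $\|\Pi\xi^j\|\le C\eta_tH_t$ on the interval. This gives the last claim for small $\epsilon_0$. ∎

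*Lemma 4.3:* Suppose an interval $I$ has an opposed pair and $\sigma/2\le\sigma_t\le\sigma$ on $I$. If $|I|$ exceeds a constant, then $\sum_{t\in I}|p_t|\ge c\sigma|I|^2$.

*Proof:* Fix a small $\epsilon>0$ and start with $J=I$. Suppose a coordinate $\nu$ is not locked on $J$, and $|(M\xi^t)_\nu|>\epsilon\sigma|J|$ for some $t\in J$. Since $M\xi^t$ changes by $O(\sigma)$ per step, this entry keeps its sign and has modulus at least $\epsilon\sigma|J|/2$ on a subinterval of length at least $c\epsilon|J|$.

For large $|J|$, (7) shows that $e^t_\nu$ is monotone there, with steps larger than $\sigma$. At most one of these indices has $|e^t_\nu|\le\sigma/2$. By (3), $\nu$ is locked on an interval forming at least a third of the subinterval. Replace $J$ by that interval.

Locked coordinates stay locked, so this happens at most $mn$ times. We end with $|J|\ge(c\epsilon)^{mn}|I|$, and with $|(M\xi^t)_\nu|\le\epsilon\sigma|J|$ on $J$ for every unlocked $\nu$.

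Let $\zeta$ equal $z^t$ on the locked coordinates and zero elsewhere. For $t,t'\in J$ with $t'-t=\lfloor|J|/2\rfloor$, put

$$u=\xi^{t'}-\xi^t,\qquad \Lambda=\sum_{t<j\le t'}\sigma_jK_j\ge c\sigma|J|.$$

The vector $u/\Lambda$ equals $\zeta$ on the locked coordinates, and all its entries lie in $[-1,1]$. Consequently,

$$p_{t'}-p_t=\zeta\cdot Mu+O(\epsilon\sigma|J|)=\frac{u\cdot Mu}{\Lambda}+O(\epsilon\sigma|J|),$$

with constants independent of $\epsilon$. The opposed pair gives $\|\Pi u\|^2\ge2\Lambda^2$, so $u\cdot Mu\ge c\Lambda^2$. For small $\epsilon$ we get $|p_t|+|p_{t'}|\ge c\sigma|J|$. Sum this over $\lfloor|J|/2\rfloor$ disjoint pairs. ∎

*Theorem 4.4:* Let Assumptions 1 and 2 hold. Take any connected base graph, any $h>0$, any nonconstant level rule, and any integer $P\ge1$. There are constants $C_0,c>0$ such that, whenever

$$\|\delta(0)\|\ge C_0\big(\|y(0)\|+s(0)\big), \tag{12}$$

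some admissible switching sequence makes (4) satisfy

$$\sup_k\|\delta(k)\|=\infty,\qquad \|\delta(k)\|\ge ck^2s(k)\ \text{ for infinitely many }k. \tag{13}$$

The outages are network-wide, and any two are separated by at least $P$ steps in which all links are active.

*Proof:* Use (8). Put $t_0=1$ and $t_{j+1}=t_j+\lceil\epsilon_1/\eta_{t_j}\rceil$, and let a subscript $[j]$ denote evaluation at $t_j$. Since $e^1=x(0)+O(s(0))$, condition (12) makes $\eta_{[0]}$ and $\mu_{[0]}$ as small as we wish when $C_0$ is large.

Suppose $\eta_{[j]}$ and $\mu_{[j]}$ are below a sufficiently small constant. Lemma 4.1 gives $H_{[j+1]}\ge(1-C\eta_{[j]})H_{[j]}$. If $\sigma_{[j+1]}\ge\sigma_{[j]}/2$, then Lemmas 4.2 and 4.3 bound the sum in (9) below by $cH_{[j]}$, so $H_{[j+1]}\ge(1+c)H_{[j]}$. Otherwise $\sigma$ has been halved. In both cases,

$$\eta_{[j+1]}\le\rho\,\eta_{[j]}$$

for a constant $\rho<1$. Since $(I-\Pi)M=0$, (7) also gives

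$$\mu_{[j+1]}\le\frac{\mu_{[j]}+C\eta_{[j]}}{1-C\eta_{[j]}}.$$

By induction, the $\eta_{[j]}$ decay geometrically and $\mu_{[j]}\le2\mu_{[0]}+C\eta_{[0]}$. The smallness hypotheses therefore persist for all $j$.

Geometric decay gives $t_{j+1}\le C/\eta_{[j]}$. By Lemma 4.2, there is a time $k$ with $k_{t_j}\le k\le T_rt_{j+1}$ and

$$\|\delta(k)\|\ge cH_{[j]}=c\,\sigma_{[j]}/\eta_{[j]}^2\ge ck^2s(k).$$

If the $H_{[j]}$ were bounded, then

$$\sum_{k\ge1}s(k)\le C\sum_j\frac{\sigma_{[j]}}{\eta_{[j]}}=C\sum_jH_{[j]}\eta_{[j]}<\infty,$$

contrary to Assumption 2. This proves (13). ∎

*Remark 4.5:* The theorem is consistent with [1], where $s(0)$ is chosen large enough for the initial states. It shows that such a choice cannot be dispensed with. For the five-level rule, outages lasting a single step suffice.

If $s(k)$ has order $k^{-\beta}$ with $0\le\beta<1$, the growth order $k^{2-\beta}$ in (13) matches the upper bound (5). For the scale $500/(k+10)^{0.9}$ used in the simulation of [1], this order is $k^{1.1}$.

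### B. Constant Level Rules

Theorem 4.4 suggests keeping the level number fixed. However, an agent has a separate encoder for each link. Unequal link activity can pull two of these encoders apart, and closing the resulting offset at the right phase adds energy.

*Theorem 4.6:* Let the base graph be the path $1-2-3$, with $m=1$ and $f_i\equiv0$. Take any $h>0$ and any constant level rule. Suppose Assumption 2 holds and $(k+1)s(k)$ is nondecreasing. For every sufficiently large $A_0$, there is a switching sequence, admissible with $T_r=2$, for which (4) with $x(0)=(A_0,0,-A_0)$ satisfies (13).

The proof is in the Appendix. Together, the two theorems answer Problem 1.

*Corollary 4.7:* Suppose Assumption 2 holds and $(k+1)s(k)$ is nondecreasing. For every $T_r\ge2$, every $h>0$, and every level rule, algorithm (4) has an unbounded trajectory on the three-agent path with zero objectives and admissible switching.

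### C. Recovery with Five Levels

We analyze (6) one component at a time and omit the component index. For $k\ge1$, define

$$\Phi(x)=\sum_{i<j}|x_i-x_j|,\qquad V(k)=2d^*\Phi(x(k))+\sum_{(i,j)}|x_i(k)-\xi_{ij}(k-1)|.$$

The sum in $\Phi$ runs over all pairs of agents, and the last sum runs over all encoders. The monotonicity of $\Phi$ under equalizing transfers is the classical transfer principle [14]. Here its decrease pays for the encoder errors that the transfers create.

Let $F(k)=h\sum_{i<j}\Gamma_{ij}(k)|\xi_{ij}(k)-\xi_{ji}(k)|$ be the total transfer at time $k$. Let $B(k)$ be the number of quantizer outputs equal to $\pm2$.

*Lemma 4.8:* Under Assumption 1, if $0<h\le1/(8d^*)$, then

$$V(k+1)\le V(k)-2d^*F(k)-s(k-1)B(k)+2n^2d^*C_g\alpha(k). \tag{14}$$

*Proof:* Suppose the gate of $\{i,j\}$ is open and $u=\xi_{ij}-\xi_{ji}>0$. Both encoder errors are at most $s(k-1)/2$, so $x_i-x_j\ge u/2$. The link moves the amount $hu$ from $i$ to $j$.

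Partition the links greedily into $2d^*$ matchings, some possibly empty. The consensus update is the average of $2d^*$ updates, each using one matching with its transfers multiplied by $2d^*$. An enlarged transfer $w=2d^*hu$ is at most $(x_i-x_j)/2$. It lowers $|x_i-x_j|$ by $2w$, and it does not increase $|x_i-x_l|+|x_j-x_l|$ for any other agent $l$. By convexity, the consensus update lowers $\Phi$ by at least $2F(k)$. It raises the sum of the encoder errors by at most $2d^*F(k)$.

The encoder update (2) never increases the modulus of an error. An output $\pm2$ decreases it by at least $s(k-1)$. Finally, the subgradient step adds at most $(2d^*n(n-1)+nd^*)C_g\alpha(k)$ to $V$. ∎

*Theorem 4.9:* Let Assumptions 1 and 2 hold, with $s(k+1)/s(k)\to1$ and $0<h\le1/(8d^*)$. Suppose that

$$4n^2d^*T_rC_g\,\alpha(k)\le s(k)\quad\text{for all large }k. \tag{15}$$

For every initial state and every admissible switching sequence, (6) satisfies $\|\delta(k)\|\le Cs(k)$ for all large $k$. If also $\sum\alpha(k)=\infty$ and $\sum\alpha(k)s(k)<\infty$, then all $x_i(k)$ converge to one point of $X^*$.

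*Proof:* Take $k$ so large that (15) holds from $k$ on, and that $\frac34s(k)\le s(l-1)\le2s(k)$ for $k\le l<k+T_r$. The last term of (14) contributes at most $s(k)/2$ over this window.

Suppose the window has no output $\pm2$ and has total transfer at most $s(k)$. Then every state moves by at most $2s(k)$ in the window. At the first activation of a link in the window, both encoder errors are at most $3s(k)$ before quantization. After quantization, the two encoders differ by at most $\max\{4,1/h\}s(k)$. By connectivity, $V(k)<\Lambda s(k)$ for a constant $\Lambda$.

Hence (14) gives

$$V(k+T_r)\le V(k)-\tfrac14s(k)\quad\text{whenever }V(k)\ge\Lambda s(k).$$

In all cases, $V(l)\le V(k)+\frac12s(k)$ for $k\le l\le k+T_r$.

Consider an arithmetic progression of times with difference $T_r$. The sum of $s$ along it diverges, so $V(k)<\Lambda s(k)$ at arbitrarily late terms. Once $(\Lambda+\frac34)s(k)\le(\Lambda+1)s(k+T_r)$ holds permanently, the two inequalities preserve $V(k)\le(\Lambda+1)s(k)$ along the progression. The bound on $\delta$ follows.

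The rest is the standard subgradient argument of [4], [1]. Transfers preserve the average, so $y(k+1)=y(k)-\frac{\alpha(k)}n\sum_ig_i(k)$. For $x^*\in X^*$,

$$\sum_ig_i(k)\cdot(y(k)-x^*)\ge f(y(k))-f(x^*)-C\|\delta(k)\|.$$

For large $k$, therefore,

$$\|y(k+1)-x^*\|^2\le\|y(k)-x^*\|^2-\frac{2\alpha(k)}n\big(f(y(k))-f(x^*)\big)+C\alpha(k)s(k).$$

Thus $\|y(k)-x^*\|$ converges for every $x^*\in X^*$, and $\liminf f(y(k))=f(x^*)$. Some subsequence of $y(k)$ tends to a point of $X^*$, and hence the whole sequence does. The conditions on the two series force $s(k)\to0$, so $\delta(k)\to0$. ∎

*Remark 4.10:* The choice $\alpha(k)=hs(k)$ of [1] satisfies (15) for small $h$. The choice $\alpha(k)=1/(k+1)$ and $s(k)=(k+1)^{-\beta}$, with $0<\beta<1$, satisfies every step-size condition of the theorem for all $n$, $T_r$, and $C_g$. The agents then need only an upper bound on the degrees.

## V. Conclusion

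Under worst-case switching, the algorithm of Yi and Hong needs its bound on the initial states. A nonconstant level rule allows resonance on every connected graph. A constant rule allows it on a three-agent path when $(k+1)s(k)$ is nondecreasing. The data rate is not the obstacle, since a gated algorithm converges globally with the same five levels.

The destabilizing sequences constructed here depend on the initial state. We have not treated random or periodic outages, or constant level rules on other graphs.

## Appendix: Proof of Theorem 4.6

Let $K$ be the constant value of the rule, and put $\sigma(k)=Ks(k-1)$. Then $\sigma(k)$ is nonincreasing and $k\sigma(k)$ is nondecreasing. Let $\chi_1$ and $\chi_2$ indicate activity of the links $\{1,2\}$ and $\{2,3\}$. A step is *full* if both are active.

Put $e_{ij}=x_i-\xi_{ij}$. Let $z_{ij}$ be the quantizer output divided by $K$ on an active link, and $\operatorname{sign}e_{ij}$ on an inactive one. Then (3) holds at every step. Define

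$$a=\xi_{12}-\xi_{21},\qquad v=\xi_{21}-\xi_{23},\qquad b=\xi_{23}-\xi_{32},\qquad \pi=\tfrac12(z_{23}-z_{21}).$$

Thus $v$ is the offset between the two encoders of agent 2. The states obey

$$x_1(k+1)=x_1(k)-h\chi_1(k)a(k),\qquad x_3(k+1)=x_3(k)+h\chi_2(k)b(k),\qquad x_2=-x_1-x_3.$$

Call $G=h\pi(\chi_1a+\chi_2b)$ the *input* of a step. Put

$$\Psi(k)=\Big(|e_{12}|+|e_{32}|+\tfrac12|e_{21}|+\tfrac12|e_{23}|\Big)(k)+h\,\frac{a(k-1)^2+b(k-1)^2}{2\sigma(k)},$$

$$\Omega=\sigma\big(|e_{21}|+|e_{23}|\big)+\tfrac h2(a-b)^2.$$

*Lemma A.1:*

1. At every step, $\Psi(k+1)\ge\Psi(k)+G(k)-C\sigma(k)$.
2. In a full step, $v(k)-v(k-1)=-2\sigma(k)\pi(k)$. If $v(k-1)\ge0$, then $-\sigma(k)\le v(k)\le v(k-1)$. The symmetric statement holds if $v(k-1)\le0$.
3. If steps $k$ and $k+1$ are full and $z_{12}(k+1)=-z_{32}(k+1)$, then $\Omega(k+1)\le\Omega(k)+C\sigma(k)^2$.

*Proof:* Write $\Delta_i=x_i(k+1)-x_i(k)$. By (3),

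$$z_{ij}(k)\Delta_i-C\sigma(k)\le|e_{ij}(k+1)|-|e_{ij}(k)|\le z_{ij}(k+1)\Delta_i+C\sigma(k). \tag{16}$$

The last term of $\Psi$ increases by at least $h\chi_1a(z_{12}-z_{21})+h\chi_2b(z_{23}-z_{32})-C\sigma$, evaluated at $k$. Adding the lower bounds in (16) gives 1).

Statement 2) follows from $0\le q_K(r)-q_K(r')\le r-r'+1$ for $r\ge r'$.

In 3), $\Delta_2=h(a-b)(k)$, and $a-b$ changes by $-\sigma(z_{21}+z_{23})$, evaluated at $k+1$. The upper bounds in (16) cancel the first-order change of $\frac h2(a-b)^2$. ∎

At a full step $k_*$ with $A=x_1(k_*)>0$, put

$$\sigma_*=\sigma(k_*),\qquad N=\sqrt{A/(h\sigma_*)},\qquad R=\sigma_*N,$$

so that $A=hRN=hR^2/\sigma_*$. Given $\epsilon,\eta\in(0,1)$, call the state *ready with amplitude $A$* if $x_1$ was negative at some earlier time and

$$|a|,|b|,|v|\le\epsilon R,\qquad|x_2|\le\epsilon^2A,\qquad\max|\xi_{ij}|\le\eta A,\qquad N\ge\eta^{-2}.$$

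The dynamics are odd, so we may negate all states and encoders.

*Lemma A.2:* There are $\epsilon,\eta>0$ such that, from any ready state, switching with gaps at most 2 leads in $O(N)$ steps to a state whose negative is ready with amplitude $A'\ge(1+c)A$.

*Proof:* We fix small constants $\rho_0,\rho_1,\epsilon,\rho_2,\eta$ in this order, and put $r_j=\rho_jR$. The notation $o(\cdot)$ refers to $\eta\to0$, uniformly over ready states. Constants multiplying $\epsilon$ do not depend on $\epsilon$ or $\rho_2$.

*The time window.* Since $x_1$ has changed sign,

$$A\le h\sum_{l<k_*}|a(l)|\le hk_*R+2h\sum_{i\le k_*}i\sigma(i)\le hk_*R+2hk_*^2\sigma_*.$$

Hence $N\le2k_*$, and $\sigma(k_*+j)\ge\sigma_*/(1+2j/N)$.

Call the sum of $\sigma$ over a set of steps its *encoder time*. We work within the first $10R$ units of encoder time after $k_*$, and check below that the construction fits. By the last inequality, this window has $O(N)$ steps and $\sigma\ge c\sigma_*$ on it. Within it, $a,b,v=O(R)$ and all encoders are at most $\eta A+10R$ in modulus.

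Any $o(N)$ steps change $a,b,v$ by $o(R)$, change the states by $o(A)$, and have total input $o(A)$. Also, $(a+b)/\sigma$ has size and total variation $O(R/\sigma_*)$. Summation by parts and Lemma A.1(2) therefore give, on any run of full steps,

$$\Big|\sum G\Big|\le CA\max|v|/R. \tag{17}$$

Choose $\rho_0\le1/10$ so that, for $\epsilon\le\rho_0$, the states $x_1$ and $x_3$ move by at most $A/4$ in the first $3r_0$ units of encoder time. This is possible because their movement is $O(\rho_0^2A)$. During that time, $z_{12}=1$ and $z_{32}=-1$. Put $\rho_1=\rho_0/(1000h+2)$.

*Steering agent 2.* An *up move* is a step with only $\{1,2\}$ active, followed by a full step. It changes $x_2$ by $h(2a-b)+O(\sigma_*)$. A *down move* uses $\{2,3\}$ instead and changes $x_2$ by $h(a-2b)+O(\sigma_*)$.

Suppose $a,b\ge cR$ and $3/5\le b/a\le8/5$. Given a target that moves by at most $\sigma_*$ per step, move up when $x_2$ is below it and down otherwise. From distance $D$, this brings $x_2$ within $3h\max\{a,b\}$ of the target in $O(1+D/R)$ steps and then *holds* it there. Moves are always completed before a stage ends.

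Put $\lambda=\eta A+CR=o(A)$, with $C$ large. Holding $x_2$ at $\pm\lambda$ then gives $z_{21}=z_{23}=\pm1$, and $|x_i|\ge\lambda$ gives $z_{ij}=\operatorname{sign}x_i$.

*Stage 1: Starting the swing.* Use full steps until $a+b\ge2r_0$. The sum $a+v+b=\xi_{12}-\xi_{32}$ increases by $2\sigma$ per step. Lemma A.1 gives $|v|\le\epsilon R$ and $\Omega=O(\epsilon^2\sigma_*A)$. The stage therefore takes encoder time $r_0+O(\epsilon R)$, and ends with

$$a,b=r_0+O(\epsilon R),\qquad x_2=O(\epsilon^2A).$$

By (17), its total input is at least $-C\epsilon A$.

*Stage 2: Opening the offset.* Steer $x_2$ to $\lambda$ and hold it until $b\ge3a/2$. Then steer it to $-\lambda$ and hold it until $a\ge b$. The steering takes $O(\epsilon N)$ steps, and $G=0$ during the holds. The total input is thus at least $-C\epsilon A$.

For either hold, let $S_j=\sum\sigma\chi_j$. Since $\sigma$ is monotone and $x_2=o(A)$, summation by parts gives

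$$\sum\sigma(\chi_1a-\chi_2b)=\frac1h\sum\sigma(k)\big(x_2(k+1)-x_2(k)\big)=o(R^2). \tag{18}$$

The following values are accurate to $O(\epsilon R)$.

- In the first hold, $a=r_0$ is constant, and $b$ rises from $r_0$ to $3r_0/2$ in increments $2\sigma\chi_2$. So $S_2=r_0/4$ and $\sum\sigma\chi_2b/r_0=5r_0/16$. By (18), $S_1=5r_0/16$. The offset changes by $S_1-S_2=r_0/16$.
- In the second hold, $b=3r_0/2$ is constant, and $a$ rises from $r_0$ to $3r_0/2$ in increments $2\sigma\chi_1$. So $S_1=r_0/4$, and (18) gives $S_2=5r_0/24$. The offset changes by $S_2-S_1=-r_0/24$.

Each hold takes encoder time at most $S_1+S_2$, so Stages 1 and 2 together take less than $3r_0$. For small $\epsilon$, they end with

$$a,b=\tfrac32r_0+O(\epsilon R),\qquad v=\tfrac1{48}r_0+O(\epsilon R)\ge\tfrac1{50}r_0.$$

The stopping rule also gives $a-b=O(\sigma_*)$. In particular,

$$a-b=o(R),\qquad x_2=o(A). \tag{19}$$

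*Stage 3: Reversal.* Use full steps until $a+b\le2r_1$. While $x_1>|x_2|+\lambda$, we have $z_{12}=1$ and $z_{32}=-1$. Lemma A.1 then preserves (19) and keeps $v$ at or below its value at the start of the stage. After encoder time $T$ in this part, $a,b\ge r_0+T$, and $x_1$ has fallen by at least $hT^2/(2\sigma_*)$. This part therefore ends with $T\le\sqrt2R+o(R)$ and with all three states $o(A)$.

After another $o(N)$ steps, $x_1<-\lambda$ and $x_3>\lambda$, and (19) still holds. From then on $z_{12}=-1$ and $z_{32}=1$, so full steps again preserve (19). Indeed, $x_1$ decreases and $x_3$ increases while $a,b>0$. Both reach modulus $cA$ before this stage ends, and afterwards $a,b\ge-o(R)$.

*Stage 4: Closing the offset.* Carry out the following for $r=r_1$, and then for $r=r_2<r_1$. Use full steps until $a+b\le2r$. If $v>10hr$, steer $x_2$ to $(\xi_{21}+\xi_{23})/2$ and hold it until $v\le10hr$.

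The steering takes $o(N)$ steps. During a hold, $x_2$ is within $4hr$ of the midpoint, so $z_{21}=-1$ and $z_{23}=1$. Thus $a$ and $b$ are constant, $\pi=1$, and $v$ falls by $\sigma(\chi_1+\chi_2)$ per step. Property (19) is preserved.

Finally, use full steps until $a+b\le0$, and let $A'=-x_1$ at that time.

The reversal occurs within encoder time $2R$. Afterwards $a+v+b$ falls by at least $\sigma$ per step, from at most $(4+3\epsilon)R$ to no less than $-o(R)$. The whole construction therefore fits in the window.

*Energy balance.* Consider Stages 3 and 4, apart from the $o(N)$ steering steps. In a hold, or in a full step that starts with $v\ge0$, the offset does not increase. Until it first falls to $r_0/100$, these steps satisfy

$$G(k)\ge\frac{hr_1}{2\sigma_*}\big(v(k-1)-v(k)\big).$$

That value is reached by the end of the round $r=r_1$, because $10hr_1\le r_0/100$. These steps contribute at least $\rho_0\rho_1A/200-o(A)$.

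Later steps of these two kinds have nonnegative input, except possibly the last, whose input is $O(\sigma_*)$. If $v$ ever becomes negative, all remaining steps are full and have $|v|\le\sigma_*$. By (17), they contribute $o(A)$.

Initially $\Psi\ge(2-\epsilon^2)A-o(A)$, and at the end $\Psi=2A'+o(A)$. Lemma A.1(1) now yields

$$2A'\ge2A+\frac{\rho_0\rho_1}{200}A-C\epsilon A-o(A).$$

For small $\epsilon$ and $\eta$, this gives $A'\ge(1+c)A$.

The new scales satisfy $R'\ge cR$ and $N'\ge N$. At the end, $a,b=o(R)$, $x_2=o(A)$, and $|v|\le10hr_2$. The last quantity is at most $\epsilon R'$ for small $\rho_2$. Also,

$$\max|\xi_{ij}|\le(\eta+10\eta^2/h)A\le\eta A'$$

for small $\eta$. The negated state is therefore ready. ∎

*Proof of Theorem 4.6:* Start with full steps. By symmetry, $x_2=v=0$ and $a=b=\xi_{12}$. The value $a$ increases by $\sigma(k)$ as long as $x_1(k)-a(k-1)\ge\sigma(k)$. Let $Y$ be its value when this first fails. By Assumption 2, $Y\to\infty$ as $A_0\to\infty$.

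At that moment $x_1<Y+\sigma(1)$, and $a\ge Y/2$ for the next $\lfloor Y/(2\sigma(1))\rfloor$ steps. For large $Y$, these steps bring $x_1$ below $-Y$. After that, $a$ decreases by $\sigma$ per step until it enters $(-\sigma,0]$, with $x_1\le-Y$. For large $A_0$, the negated state is ready.

Now apply Lemma A.2 repeatedly. Let $k_j$, $A_j$, and $N_j$ be the successive ready times, amplitudes, and values of $N$. Both $A_j$ and $N_j$ grow at least geometrically, and $k_{j+1}-k_j\le CN_j$. Hence $k_j\le CN_j$ for large $j$, and

$$\|\delta(k_j)\|\ge A_j=h\sigma(k_j)N_j^2\ge ck_j^2s(k_j).$$

Since $A_j\to\infty$, (13) follows. ∎
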